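# On the gap between online and stochastic convex optimization in dimension $n$

Claude

*Autonomous unpublished manuscript*

We compare two problems for convex Lipschitz functions on a convex compact subset of an $n$-dimensional normed space. The first is online optimization against an adversary. The second is stochastic optimization from independent identically distributed functions, each observed in full. For the same number of steps $N$, the minimax average regret exceeds the minimax stochastic error by at most a factor $O(n^{1/4})$. The main result is that the exponent $1/4$ cannot be lowered. For all large $n$ there is a norm on whose unit ball the stochastic error is $O(\sqrt{\ln n/N})$, as on the simplex, while every prox-function has size $\Omega(\sqrt n)$ and the minimax average regret is $\Omega(\min\{1,n^{1/4}/\sqrt N\})$. For each fixed $\delta\in(0,1/2)$, another norm has a dimension-free stochastic error, while every prox-function has size $\Omega(n^{1/2-\delta})$.

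**Keywords:** mirror descent, prox-structure, online optimization, stochastic optimization, randomized projection, Rademacher type, martingale type.

---

## 1. Introduction

The mirror descent method (MD) of Nemirovski and Yudin [1], like its dual averaging form [2], adapts to the feasible set through a prox-function. Suppose that this function is 1-strongly convex and varies by $R^2$ over the set, and that the subgradients are bounded by $M$ in the dual norm. Then $N$ steps give accuracy $O(MR/\sqrt N)$. The dimension $n$ enters only through $M^2R^2$, so the design of the method comes down to making this product small.

**Remark 1.** We fix a norm, consider functions that are 1-Lipschitz in it, and optimize over the prox-function. Changing the working norm gains nothing more. If the class has constant $M$ in another norm and $V$ is 1-strongly convex in that norm, then $M^2V$ is 1-strongly convex in the original one.

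Gasnikov, Nesterov and Spokoiny [3] study the simplex, where entropy gives $R^2=\ln n$. They recall the conjecture that this choice gives the best dependence on $n$ for stochastic, non-online problems. Their work rests on the observation that the bounds for MD persist when the functions are chosen by an adversary and the noise is dependent. For linear functions they also replace the projection by a random vertex, obtained from a Gumbel perturbation. This suggests a question about an arbitrary set. *How much is lost, as a function of $n$, by treating a stochastic problem as an online one, even with the best prox-structure?*

For online problems, MD with a suitable prox-function is always nearly optimal [4]. For stochastic problems it is nearly optimal under additional hypotheses, for instance in Banach lattices of finite cotype [5]; see also [6], [7]. The proof in [5] compares two properties of the dual space, Rademacher type and martingale type [8]. These properties are known to differ, since there are nonreflexive spaces of type 2 [9], [10]. Read directly, however, those constructions use a dimension exponential in the length of the bad martingale, and so give a gap that is only a power of $\ln n$. In the other direction, John's ellipsoid bounds the gap by $\sqrt n$. We know of no earlier example with a polynomial gap.

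Here the exponent is determined. Let $\mathrm{On}_N$ be the minimax average regret and $\mathrm{St}_N$ the minimax stochastic error when the sampled functions are observed in full. Then for all large $n$

$$c\,\frac{n^{1/4}}{\sqrt{\ln n}}\ \le\ \sup\frac{\mathrm{On}_N}{\mathrm{St}_N}\ \le\ C\,n^{1/4},$$

where the supremum is over all norms on $\mathbb R^n$, all convex compact sets with more than one point, and all $N$.

The upper bound follows from the sharper inequality $\mathrm{On}_N^2\le C\,\mathrm{St}_N\sqrt{n/N}$ for sets of diameter 2 (Section 2). The lower bound holds for every $N\ge\sqrt n$, in the classical setting where the feasible set is the unit ball of the norm (Section 3). Section 4 gives the intermediate regimes, a lower bound for deterministic first-order methods, and the consequence for Banach spaces.

The lower bound places a binary tree of depth about $\sqrt n$ in $\mathbb R^n$ along random directions. Random projections have been used in a similar way to bound the approximate rank of triangular matrices [11]. The new step is to show that, for every Gaussian measure simultaneously, all but polynomially many nodes of this exponentially large tree are negligible. An adversary can therefore use the whole tree, while independent noise cannot.

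## 2. Online MD with a Gaussian randomized projection

Let $\|\cdot\|$ be a norm on $\mathbb R^n$, $\|\cdot\|_*$ its dual, and $|\cdot|$ the Euclidean norm. We impose the following **conditions**:

1. $Q\subset\mathbb R^n$ is a convex compact set of diameter 2 in $\|\cdot\|$, for example the unit ball.
2. The functions $f_k:\mathbb R^n\to\mathbb R$ are convex, $f_k(0)=0$, and all their subgradients satisfy $\|g\|_*\le1$.

In the *online problem* a possibly randomized method chooses $x^k\in Q$ knowing $f_1,\dots,f_{k-1}$. The adversary chooses $f_k$ knowing the past and the method, but not the current random draw. Put

$$\mathrm{On}_N=\inf_{\text{method}}\ \sup_{\text{adversary}}\ E\left[\frac1N\sum_{k=1}^Nf_k(x^k)-\min_{x\in Q}\frac1N\sum_{k=1}^Nf_k(x)\right].$$

In the *stochastic problem* $f_1,\dots,f_N$ are independent with a common unknown law $P$, and $F=Ef_1$. The method sees these functions and returns $\hat x\in Q$. Put

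$$\mathrm{St}_N=\inf_{\hat x}\ \sup_P\ \Big[EF(\hat x)-\min_QF\Big].$$

Averaging the points of an online method shows that $\mathrm{St}_N\le\mathrm{On}_N$.

Throughout, $\epsilon_i$ are independent uniform signs, $\gamma_i$ are independent standard Gaussian variables, and $c,C$ are positive absolute constants. Let $h(y)=\max_{x\in Q}\langle y,x\rangle$. We use three characteristics of the geometry:

- $R^2=\inf_V(\sup_QV-\inf_QV)$, where $V$ ranges over finite lower semicontinuous functions on $Q$ that are 1-strongly convex in $\|\cdot\|$. This is the size of the best prox-function.
- $\rho_N=\max\{E\,h(\sum_{i\le N}\epsilon_ig_i):\ \|g_i\|_*\le1\}$. This sequence is nondecreasing, and $\rho_1=1$.
- $T$, the least constant such that every finite family $y_i$ satisfies

$$E\,h\Big(\sum_i\gamma_iy_i\Big)\le T\Big(\sum_i\|y_i\|_*^2\Big)^{1/2}.\tag{1}$$

When $Q$ is the unit ball, $h=\|\cdot\|_*$ and $T$ is equivalent to the type 2 constant of the dual space.

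The first lemma is auxiliary. It lets us pass between these characteristics and $\mathrm{St}_N$. Its lower bound is the usual random sign argument (compare [5]). Its upper bound is a leave-one-out argument for averaging over subsamples (compare [12], [13]).

**Lemma 1.** *Under conditions 1 and 2,*

$$\frac{\rho_N}{6N}\le\mathrm{St}_N\le\frac{2\rho_{N+1}}{N+1}\le\frac{3T}{\sqrt N}.$$

**Proof.** Let $g_1,\dots,g_N$ attain $\rho_N$. Draw signs $\epsilon_{ij}$, $i\le N$, $j\le3$, and let $P$ be uniform on the $3N$ functions $-\epsilon_{ij}\langle g_i,\cdot\rangle$. Since $E|\epsilon_{i1}+\epsilon_{i2}+\epsilon_{i3}|=3/2$, Jensen's inequality gives $E[-3N\min_QF]\ge\frac32\rho_N$. Even if the method is told the sampled indices $(i,j)$, it sees at most $N$ signs, and the others are independent of $\hat x$. Hence $E[-3NF(\hat x)]\le\rho_N$. This proves the first inequality.

For $I\subset\{1,\dots,N+1\}$ let $x_I$ be the minimizer of $\sum_{i\in I}f_i$ on $Q$ with least Euclidean norm. Take $\hat x=2^{-N}\sum_{I\subset\{1,\dots,N\}}x_I$. Fix $f_1,\dots,f_{N+1}$, let $I$ be a uniform random subset of $\{1,\dots,N+1\}$, and set $\epsilon_j=1$ for $j\notin I$ and $\epsilon_j=-1$ otherwise. Put

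$$u_j=E_I[x_I\mid j\notin I],\qquad w_j=E_I[x_I\mid j\in I],\qquad g_j\in\partial f_j(u_j).$$

By convexity,

$$f_j(u_j)\le f_j(w_j)+\langle g_j,u_j-w_j\rangle\le2E_I[\mathbf 1_{j\in I}f_j(x_I)]+2E_I\langle\epsilon_jg_j,x_I\rangle.$$

Summing over $j$ and using the optimality of $x_I$ gives $\sum_jf_j(u_j)\le\sum_jf_j(x)+2\rho_{N+1}$ for all $x\in Q$. For a random sample, $u_j$ is independent of $f_j$ and has the law of $\hat x$. Taking expectations gives the second inequality. The third follows from $\rho_N\le\sqrt{\pi/2}\,T\sqrt N$, which is Jensen's inequality applied to the $|\gamma_i|$ in (1). ∎

By the Kiefer–Wolfowitz theorem [14], there is a finitely supported probability measure $\mu$ on the dual unit ball such that $\Sigma=E_\mu gg^\top$ is nonsingular and

$$y^\top\Sigma^{-1}y\le n\|y\|_*^2\quad\text{for all }y.\tag{2}$$

Let $\zeta\sim\mathcal N(0,n\Sigma)$ and $w=Eh(\zeta)$. By (1), $w\le\sqrt n\,T$. The vector $\zeta$ takes the place of the Gumbel perturbation in [3].

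**<u>Algorithm MD-G ($N$ is known in advance)</u>**

*Put $y^0=0$ and $\beta=\sqrt{N/(2w)}$. For $k=1,\dots,N$ let*

$$x^k=E_\zeta\Big[\arg\max_{x\in Q}\langle y^{k-1}+\beta\zeta,x\rangle\Big],\qquad y^k=y^{k-1}-g^k,\quad g^k\in\partial f_k(x^k).$$

For linear functions one may play the maximizer for a single fresh $\zeta$, which is almost surely an extreme point of $Q$. The bound on the expected regret is the same.

**Theorem 1.** *Let conditions 1 and 2 hold. Then*

$$R^2\le\sqrt n\,T,\tag{3}$$

*and the average regret of MD-G is at most $(2\sqrt n\,T/N)^{1/2}$. Moreover, for every $N$,*

$$\mathrm{On}_N\le C\Big(\frac nN\Big)^{1/4}\mathrm{St}_N^{1/2}\qquad\text{and}\qquad\mathrm{On}_N\le Cn^{1/4}\,\mathrm{St}_N.\tag{4}$$

**Remark 2.** The first part is the familiar Gaussian smoothing calculation [15], [16], carried out in the position (2). On the Euclidean ball its factor $n^{1/4}$ is a defect of the smoothing, which gradient descent avoids. Section 3 shows that on other balls no online method avoids it. For (4) a separate argument is needed, because $T$ may reflect samples much larger than $N$.

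Write $|x|_\Sigma=(x^\top\Sigma x)^{1/2}\le\|x\|$. The next lemma combines Maurey's empirical method with the entropy duality argument of [17].

**Lemma 2.** *Let $x_0,\dots,x_m\in Q$ satisfy $|x_i-x_0|_\Sigma\le2\tau$, and let $|x_i-x_j|_\Sigma>\tau$ for $1\le i<j\le m$. If $\rho_k/k\le\tau/32$, then $m\le24^k$.*

**Proof.** Put $\psi_i(g)=\langle g,x_i-x_0\rangle/(2\tau)$, so that $E_\mu\psi_i^2\le1$. On pairs $(g,s)$ with $s\in\{-1,0,1\}$ define the laws

$$P_0(g,s)=\tfrac13\mu(g),\qquad P_i(g,\pm1)=\mu(g)\max\{\pm\psi_i(g),0\},\qquad P_i(g,0)=\mu(g)(1-E_\mu|\psi_i|).$$

Then $\sum P_i^2/P_0\le6$. Under $P_i$ the vector $sg$ has mean $a_i=\Sigma(x_i-x_0)/(2\tau)$. For the seminorm $q(y)=h(y)+h(-y)$ and $i\ne j$,

$$q(a_i-a_j)\ge\langle a_i-a_j,x_i-x_j\rangle>\tau/2.$$

Let $\bar g$ be the average of $k$ independent copies of $sg$. The events $A_i=\{q(\bar g-a_i)\le\tau/4\}$ are disjoint. Symmetrization gives $E_{P_i^k}\,q(\bar g-a_i)\le4\rho_k/k\le\tau/8$, so $P_i^k(A_i)\ge1/2$. By the Cauchy–Schwarz inequality, $P_i^k(A_i)^2\le6^kP_0^k(A_i)$. Summing over $i$ gives $m\le4\cdot6^k\le24^k$. ∎

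**Proof of Theorem 1.** Let $W_\beta(y)=Eh(y+\beta\zeta)$. Then $h\le W_\beta\le h+\beta w$, and $\nabla W_\beta(y)$ is the expected maximizer in the algorithm. By Pinsker's inequality and (2), the laws of $y+\beta\zeta$ and $y'+\beta\zeta$ are at total variation distance at most $\|y-y'\|_*/(2\beta)$. Since $Q$ has diameter 2,

$$\|\nabla W_\beta(y)-\nabla W_\beta(y')\|\le\|y-y'\|_*/\beta.\tag{5}$$

Thus the conjugate $V$ of $W_1$ is 1-strongly convex. The bounds on $W_1$ give $-w\le V\le0$ on $Q$, which proves (3). Also by (5),

$$W_\beta(y^k)\le W_\beta(y^{k-1})-\langle g^k,x^k\rangle+\frac1{2\beta}.$$

Summation gives $\max_{x\in Q}\sum_k\langle g^k,x^k-x\rangle\le\beta w+N/(2\beta)=\sqrt{2wN}$. The regret bound follows by convexity.

We turn to (4). Put $t=\max_{k\le N}\rho_k/\sqrt k$. Then $1\le t\le\sqrt n$, where the upper bound follows from (2) and $h(y)+h(-y)\le2(y^\top\Sigma^{-1}y)^{1/2}$. Repeat each of $k$ vectors $r=\lfloor N/k\rfloor$ times. Jensen's inequality and Khintchine's inequality $E|\epsilon_1+\dots+\epsilon_r|\ge\sqrt{r/2}$ give $\rho_N\ge\frac12\sqrt{N/k}\,\rho_k$. With Lemma 1 this yields

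$$t\le12\sqrt N\,\mathrm{St}_N.\tag{6}$$

Let $\tau_j=2^{1-j}$ and $k_j=\lceil(32t/\tau_j)^2\rceil$. Choose $J\ge1$ with $\frac12\sqrt t\,n^{-1/4}<\tau_J\le\sqrt t\,n^{-1/4}$. Then $k_1+\dots+k_J\le Ct\sqrt n$. We claim that

$$\mathrm{On}_N\le C\big(t\sqrt n/N\big)^{1/2}.\tag{7}$$

If $k_J>N$, this follows from $\mathrm{On}_N\le2$. Otherwise $\rho_{k_j}/k_j\le\tau_j/32$ for all $1\le j\le J$. Apply Lemma 2 to maximal $\tau_j$-separated subsets of $Q$ inside balls of radius $\tau_{j-1}$, for $j=1,\dots,J$. This covers $Q$ by $m$ balls of $|\cdot|_\Sigma$-radius $\tau_J$ with centres in $Q$, where $\ln m\le Ct\sqrt n$.

Start a copy of projected online gradient descent, in the norm $|\cdot|_\Sigma$, at each centre. Mix the copies by exponential weights, play the weighted mean $x^k$, and give all copies the linear loss $\langle g^k,\cdot\rangle$ with $g^k\in\partial f_k(x^k)$. The standard bounds [18] apply. By (2), each copy has total regret at most $\tau_J\sqrt{nN}$ against the points of $Q$ in its ball. The losses at each step lie in an interval of length 2, so mixing adds at most $\sqrt{2N\ln m}$. This proves (7).

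Substituting (6) into (7) gives the first inequality in (4). Using $\sqrt t\le t$ before substituting gives the second. ∎

## 3. Norms with no good prox-structure

In this section $Q$ is the unit ball of the norm, and condition 2 is in force.

**Theorem 2.** *For every sufficiently large $n$ there is a norm on $\mathbb R^n$ such that*

$$T\le C\sqrt{\ln n},\qquad R^2\ge c\sqrt n,$$

*and for all $N$*

$$\mathrm{St}_N\le C\sqrt{\frac{\ln n}N},\qquad\mathrm{On}_N\ge c\min\Big\{1,\frac{n^{1/4}}{\sqrt N}\Big\}.$$

The logarithm can be removed at an arbitrarily small cost in the exponent.

**Theorem 3.** *For each $\delta\in(0,1/2)$ there are $c_\delta,C_\delta>0$ with the following property. For every $n\ge n_0(\delta)$ there is a norm on $\mathbb R^n$ such that*

$$T\le C_\delta,\qquad R^2\ge c_\delta n^{1/2-\delta},$$

*and for all $N$*

$$\mathrm{St}_N\le\frac{C_\delta}{\sqrt N},\qquad\mathrm{On}_N\ge c_\delta\min\Big\{1,\sqrt{n^{1/2-\delta}/N}\Big\}.$$

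In both theorems the online lower bound needs only linear functions chosen before the game begins.

Consider the binary tree whose nodes are the words of length at most $L$ in the alphabet $\{-1,+1\}$. Write $u\preceq v$ if $u$ is a prefix of $v$, and denote the children of $u$ by $u+$ and $u-$. We say that $Q$ *shatters a tree of depth $L$ with margin $\theta$* if there are vectors $g_u$ with $\|g_u\|_*\le1$ at the inner nodes, and points $z_b\in Q$ at the leaves, such that

$$b_k\langle g_{b_1\dots b_{k-1}},z_b\rangle\ge\theta\quad\text{for all leaves }b\text{ and all }k\le L.\tag{8}$$

The following consequences are standard [8], [19].

**Lemma 3.** *If (8) holds, then $R^2\ge\theta^2L/2$ and $\mathrm{On}_N\ge\frac\theta2\min\{1,\sqrt{L/N}\}$.*

**Proof.** Let $X_u$ be the average of $z_b$ over the leaves $b\succeq u$. Then $X_{u\pm}=X_u\pm d_u$, where $\|d_u\|\ge\langle g_u,d_u\rangle\ge\theta$. A 1-strongly convex $V$ satisfies $\frac12(V(X_{u+})+V(X_{u-}))\ge V(X_u)+\theta^2/2$. Summing along a random path gives the first claim.

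Put $L'=\min\{L,N\}$ and $r=\lfloor N/L'\rfloor$. Start at the root. At a node $u$, present $r$ functions $-\epsilon\langle g_u,\cdot\rangle$ with fresh signs, and then move to the child given by the sign of their sum, breaking ties arbitrarily. After $L'$ levels present zero functions. Every method has expected total loss 0. For a leaf $b$ extending the path, $z_b$ has expected total loss at most $-\theta L'\sqrt{r/2}\le-\theta\sqrt{L'N}/2$. ∎

Attach a vector $e_u\in\mathbb R^n$ to each node other than the root, and let $z_v$ be the sum of the $e_u$ along the path from the root to $v$. A *subtree* $\Pi$ is a nonempty set of nodes closed under taking prefixes. We denote by $\pi(v)$ the longest prefix of $v$ that lies in $\Pi$. Let $\nu=\mathcal N(0,I/n)$.

Part (b) of the next lemma is the main step. Part (c) is needed only in Example 2.

**Lemma 4.** *Let $n$ exceed an absolute constant, and let $1\le L\le\sqrt n/72$. Put $\eta=18L/\sqrt n\le1/4$ and $\ell=\lceil3\log_2n\rceil$. There are vectors $e_u$ with the following properties.*

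*(a) $|e_u|^2\le2$ and $|\langle e_u,z_v\rangle-\mathbf 1_{u\preceq v}|\le\eta$ for all $u,v$.*

*(b) For every centred Gaussian vector $y$ in $\mathbb R^n$ with $E|y|^2\le1$, there is a subtree $\Pi$ with at most $nL$ nodes, depending only on the law of $y$, such that*

$$E\max_v|\langle z_v-z_{\pi(v)},y\rangle|\le\eta.$$

*(c) For each node $u$ of depth at most $L-\ell$, let $\mathcal E_u$ be the set of vectors attached to its descendants $\ell$ levels below. Then $\mathcal E_u$ meets every intersection of at most $L$ open or closed half-spaces whose $\nu$-measure is at least $1/(4L)$.*

**Proof.** Draw the $e_u$ independently from $\nu$. There are fewer than $2^{L+1}$ nodes.

*Property (a).* The $\chi^2$ tail bound [20] states that $\big||e_u|^2-1\big|\le2\sqrt{s/n}+2s/n$ except with probability $2e^{-s}$. Take $s=4L$. Except with probability $2^{L+2}e^{-4L}<0.15$, all $u$ satisfy $\big||e_u|^2-1\big|\le5L/\sqrt n$.

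Given $e_u$, the variable $\langle e_u,z_v-\mathbf 1_{u\preceq v}e_u\rangle$ is centred Gaussian with variance at most $|e_u|^2L/n$. Its modulus exceeds $\sqrt{12}\,|e_u|L/\sqrt n$ with probability at most $2e^{-6L}$. The union over all pairs $(u,v)$ has probability at most $2\cdot4^{L+1}e^{-6L}<0.1$. Outside these two events, (a) holds even with $10L/\sqrt n$ in place of $\eta$.

*Property (b).* For $u\prec v$, call $\{u':u\prec u'\preceq v\}$ a *segment*, with *increment* $z_v-z_u$. Let

$$\mathcal H=\{H\text{ symmetric}:\ 0\le H\le I,\ \operatorname{tr}H\le2L\}.$$

We first show that, except with probability $e^{-Ln}$, the increments $\Delta_1,\dots,\Delta_n$ of any $n$ disjoint segments satisfy

$$\sum_{i=1}^n\Delta_i^\top H\Delta_i\le32L^2\quad\text{for all }H\in\mathcal H.\tag{9}$$

Fix the segments. Since they are disjoint, the matrix with columns $\Delta_i$ equals $\Gamma D$, where $\Gamma$ is a standard Gaussian $n\times n$ matrix and $D$ is diagonal with $\|D\|_{\rm op}\le\sqrt{L/n}$. The function

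$$\Phi(\Gamma)=\sup_{H\in\mathcal H}\|H^{1/2}\Gamma D\|_F$$

is $\sqrt{L/n}$-Lipschitz in the Frobenius norm. Using $E\|\Gamma\|_{\rm op}\le2\sqrt n$, we get

$$E\Phi\le\sqrt{2L}\,\sqrt{L/n}\,E\|\Gamma\|_{\rm op}\le\sqrt8\,L.$$

Gaussian concentration [20] gives $P(\Phi>2\sqrt8\,L)\le e^{-4Ln}$. There are at most $4^{(L+1)n}\le e^{3Ln}$ choices of segments, so (9) follows by a union bound.

Now fix vectors satisfying (9), and let $y$ have covariance $S$ with $\operatorname{tr}S\le1$. Let $U$ be the orthogonal projector onto the span of $L$ leading eigenvectors of $S$, and put $S'=(I-U)S$. Then $\|S'\|_{\rm op}\le1/L$, so $H=U+LS'$ belongs to $\mathcal H$.

Build $\Pi$ greedily, starting from the root alone. While some $\Delta_v=z_v-z_{\pi(v)}$ has $\Delta_v^\top H\Delta_v>32L^2/n$, add the segment from $\pi(v)$ to $v$. The added segments are disjoint, so by (9) there are fewer than $n$ of them. At the end $\Pi$ has at most $nL$ nodes, and every $v$ satisfies

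$$|U\Delta_v|^2\le32L^2/n,\qquad\Delta_v^\top S'\Delta_v\le32L/n.$$

Write $\langle\Delta_v,y\rangle=\langle U\Delta_v,y\rangle+\langle\Delta_v,(I-U)y\rangle$. The first term has modulus at most $\sqrt{32}\,L|y|/\sqrt n$. The second is Gaussian with variance at most $32L/n$. For $m$ centred Gaussian variables of variance at most $\sigma^2$, the expected maximum modulus is at most $\sigma\sqrt{2\ln(2m)}$. Hence

$$E\max_v|\langle\Delta_v,y\rangle|\le\frac{\sqrt{32}\,L}{\sqrt n}+\sqrt{\frac{32L}n}\,\sqrt{2(L+2)\ln2}\le\frac{18L}{\sqrt n}.$$

*Property (c).* We use two facts from [21]. Intersections of at most $L$ half-spaces have VC dimension $D_0\le CnL\ln(2L)$. Further, $C\varepsilon^{-1}(D_0\ln\varepsilon^{-1}+\ln\sigma^{-1})$ independent points meet every set of the class with measure at least $\varepsilon$, except with probability $\sigma$. For $\varepsilon=1/(4L)$ and $\sigma=2^{-L-5}$, the required number is at most $Cn^2\ln^2n\le2^\ell$. So (c) fails for some $u$ with probability at most $1/16$.

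The failure probabilities sum to less than 1. ∎

Suppose that a norm satisfies

$$\|z_v\|\le1\quad\text{and}\quad\|e_u\|_*\le\kappa\quad\text{for all }u,v.\tag{10}$$

By (a), the vectors $g_u=(e_{u+}-e_{u-})/(2\kappa)$ then satisfy (8) with $\theta=1/(4\kappa)$. By Lemmas 1 and 3, it remains to find norms that satisfy (10) and have small $T$.

**Proof of Theorem 2.** Take $L=\lfloor\sqrt n/72\rfloor$ and define

$$\|y\|_*=\max\Big\{|y|,\ \max_v|\langle z_v,y\rangle|\Big\}.$$

Thus $Q$ is the convex hull of the Euclidean unit ball and the points $\pm z_v$. By (a), condition (10) holds with $\kappa=2$.

Let $\sum_i\|y_i\|_*^2=1$ and $y=\sum_i\gamma_iy_i$. Then $E|y|^2\le1$, and each $\langle z_v,y\rangle$ has variance $\sum_i\langle z_v,y_i\rangle^2\le1$. With the subtree from (b),

$$E\|y\|_*\le E|y|+E\max_{v\in\Pi}|\langle z_v,y\rangle|+\eta\le1+\sqrt{2\ln(2nL)}+\tfrac14.$$

Hence $T\le C\sqrt{\ln n}$. ∎

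**Remark 3.** The logarithm comes from the maximum over $\Pi$. To remove it, we replace this maximum by a norm of type 2 in which indicators of intervals remain bounded. This is where the classical construction enters.

Let $v_1$ be the space of sequences with norm $|a_0|+\sum_i|a_{i+1}-a_i|$. Let $Z=(v_1,\ell_\infty)_{1-1/p,\,p}$ be the real interpolation space. We use the following theorem of Pisier and Xu [10] (see also [22]): *for $2<p<\infty$ the space $Z$ has type 2.* In particular,

$$E\Big\|\sum_i\gamma_ia_i\Big\|_Z\le T_p\Big(\sum_i\|a_i\|_Z^2\Big)^{1/2}.$$

We also use two general properties of real interpolation. A linear map that is a contraction of both $v_1$ and $\ell_\infty$ is a contraction of $Z$. After rescaling the norm of $Z$, there is $B_p\ge1$ with

$$\|a\|_\infty\le\|a\|_Z\le B_p\|a\|_{v_1}^{1/p}\|a\|_\infty^{1-1/p}.\tag{11}$$

**Proof of Theorem 3.** Take $p=2/\delta>4$ and $L=\lfloor n^{1/2-\delta}/72\rfloor$, so that $\eta\le n^{-\delta}/4$. Let $\omega(0),\dots,\omega(j_0)$ be the depth-first walk around the tree. It starts and ends at the root and visits each node at most three times. For $j>j_0$ let $\omega(j)$ be the root. Define

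$$Ay=\big(\langle z_{\omega(j)},y\rangle\big)_{j\ge0},\qquad\|y\|_*=|y|+\inf\big\{\|a\|_Z+\eta^{-1}\|r\|_\infty:\ a+r=Ay\big\}.$$

By (11), $\|y\|_*\ge\|Ay\|_\infty$, so $\|z_v\|\le1$. The set $\{j:u\preceq\omega(j)\}$ is an interval, whose indicator has $v_1$-norm 2. By (a), $Ae_u$ differs from this indicator by at most $\eta$ in $\ell_\infty$. Thus (10) holds with $\kappa=3+2B_p$.

Let $y_i\ne0$, $\sum_i\|y_i\|_*^2=1$ and $y=\sum_i\gamma_iy_i$. Take the subtree $\Pi$ from (b), and put

$$\varphi(j)=\max\{j'\le\min(j,j_0):\ \omega(j')\in\Pi\},\qquad(Ja)_j=a_{\varphi(j)}.$$

When the walk leaves $\Pi$ from a node, it stays below that node and outside $\Pi$ until it returns there. Therefore $\omega(\varphi(j))=\pi(\omega(j))$, and (b) gives

$$E\|Ay-JAy\|_\infty\le\eta.\tag{12}$$

The map $\varphi$ is nondecreasing and $\varphi(0)=0$. So $J$ is a contraction of $v_1$ and $\ell_\infty$, and hence of $Z$. Also $\varphi$ takes at most $3nL\le3n^2$ values, so $\|Jr\|_{v_1}\le6n^2\|r\|_\infty$. By (11),

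$$\|Jr\|_Z\le2B_pn^\delta\|r\|_\infty\le B_p\eta^{-1}\|r\|_\infty.$$

Applying these two bounds to the decompositions of $Ay_i$ gives $\|JAy_i\|_Z\le B_p\|y_i\|_*$. Finally, use the decomposition $Ay=JAy+(Ay-JAy)$ and (12):

$$E\|y\|_*\le E|y|+E\Big\|\sum_i\gamma_iJAy_i\Big\|_Z+\eta^{-1}E\|Ay-JAy\|_\infty\le2+T_pB_p.$$

Thus $T\le C_\delta$. ∎

## 4. Applications

**Example 1 (products of balls).** *For all $1\le d\le n$ there is a norm on $\mathbb R^n$ whose unit ball has*

$$T\le C\sqrt{d\ln(2n/d)},\qquad R^2\ge c\sqrt{nd},\qquad\mathrm{On}_N\ge c\min\{1,(nd)^{1/4}/\sqrt N\}.$$

Split the coordinates into $d$ blocks of nearly equal size. In each block take the norm of Theorem 2. If a block is too small for that theorem, take the Euclidean norm, whose ball shatters a tree of depth 1. Let $Q$ be the product of the unit balls, so that the dual norm is the sum of the dual block norms.

By the Cauchy–Schwarz inequality, $T$ is at most $\sqrt d$ times the largest constant of a block. Traversing the trees of the blocks one after another gives a shattered tree of depth at least $cd\sqrt{n/d}$ with margin $1/8$. Lemma 3 completes the proof.

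So (3) is attained up to a factor $C\sqrt{\ln(2n/d)}$ over the whole range from Theorem 2 to the cube. For $N\ge\sqrt{nd}$, the first inequality in (4) is attained up to a factor $C\ln^{1/4}(2n/d)$.

**Example 2 (deterministic first-order methods).** A large $R^2$ shows that the usual guarantee for MD is poor. We now show that the method itself is slow, even without an adversary or noise.

*For the norm of Theorem 2 put $K=\lfloor L/\ell\rfloor\ge c\sqrt n/\ln n$. For every deterministic method that makes fewer than $K$ requests for a value and a subgradient, there are a function satisfying condition 2 and a choice of its subgradients on which the error is at least $3/8$.*

We may assume that the requests are $x^1,\dots,x^{K-1}$ and the output is $x^K$. Let $u_0$ be the root and $A_0=\mathbb R^n$. Given $x^k$, choose $e_{u_k}\in\mathcal E_{u_{k-1}}\cap A_{k-1}$ minimizing $\langle\cdot,x^k\rangle$, and denote the minimum by $s_k$. Put

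$$A_k=A_{k-1}\cap\{e:\langle e,x^k\rangle\ge s_k\},\qquad F_k(x)=\tfrac12\max_{j\le k}\langle-e_{u_j},x\rangle.$$

Answer with $F_k(x^k)$ and the gradient of the first active piece.

We check by induction that $\nu(A_k)\ge1-k/(4L)$. The set $A_{k-1}\cap\{e:\langle e,x^k\rangle\le0\}$ has measure at least $1/4$. By Lemma 4(c) it meets $\mathcal E_{u_{k-1}}$, so $u_k$ exists and $s_k\le0$. The set $A_{k-1}\setminus A_k$ is cut out by at most $k$ half-spaces and misses $\mathcal E_{u_{k-1}}$. By (c) again, its measure is below $1/(4L)$.

For $j>k$ we have $e_{u_j}\in A_k$. Hence $F_K(x^k)=F_k(x^k)$, and all answers are correct for $F_K$. At the output, $F_K(x^K)\ge-s_K/2\ge0$. By (a), $F_K(z_{u_K})\le-(1-\eta)/2\le-3/8$, which proves the claim.

Thus on this ball $O(\ln n)$ sampled functions suffice for expected error $1/4$ in every stochastic problem, by Lemma 1. MD with any prox-function and any deterministic step and averaging rules needs $\Omega(\sqrt n/\ln n)$ steps in the worst case. By Theorem 1, MD-G with averaging needs $O(\sqrt{n\ln n})$ steps.

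**Example 3 (dependent noise and martingale type).** On the simplex, martingale noise obeys the same estimates as independent noise [3, Remark 5]. For a general norm, let $Q$ be its unit ball. Let $T_{\rm mart}$ be the least constant such that all martingale difference sequences satisfy

$$E\Big\|\sum_kd_k\Big\|_*\le T_{\rm mart}\Big(\sum_kE\|d_k\|_*^2\Big)^{1/2}.$$

For independent centred $d_k$, symmetrization gives this inequality with the constant $\sqrt{2\pi}\,T$.

By (5), $EW_\beta(\sum_kd_k)\le\beta w+\sum_kE\|d_k\|_*^2/(2\beta)$ for every $\beta>0$. Optimizing over $\beta$ gives

$$T_{\rm mart}\le\sqrt{2T}\,n^{1/4}.$$

On the other hand, the differences $d_k=\epsilon_kg_{\epsilon_1\dots\epsilon_{k-1}}$ from (8) give $T_{\rm mart}\ge\theta\sqrt L$. For the norm of Theorem 3 this is at least $c_\delta n^{1/4-\delta/2}$. *So in $n$-dimensional spaces with uniformly bounded type 2 constants, $T_{\rm mart}$ can grow faster than any given power of $n$ below $1/4$, and it never grows faster than $n^{1/4}$.*

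**Remark 4.** The norms above are obtained by a probabilistic argument and are not explicit. A factor $\sqrt{\ln n}$ remains between our two bounds on $\sup\mathrm{On}_N/\mathrm{St}_N$. Example 2 makes no claim about randomized first-order methods. Finally, (4) compares errors at an equal number of steps. We do not determine the largest ratio between the numbers of steps needed for a given accuracy.

## References

1. A. S. Nemirovski, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
2. Yu. Nesterov. Primal-dual subgradient methods for convex problems. *Math. Program.* 120 (2009).
3. A. V. Gasnikov, Yu. E. Nesterov, V. G. Spokoiny. On the efficiency of a randomized mirror descent algorithm in online optimization problems. arXiv, October 2014 (in Russian).
4. N. Srebro, K. Sridharan, A. Tewari. On the universality of online mirror descent. arXiv:1107.4080.
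5. K. Sridharan. *Learning from an Optimization Viewpoint.* PhD thesis, arXiv:1204.4145.
6. A. Agarwal, P. L. Bartlett, P. Ravikumar, M. J. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. arXiv:1009.0571.
7. C. Cheng, D. Levy, J. C. Duchi. Geometry, computation, and optimality in stochastic optimization. arXiv:1909.10455.
8. G. Pisier. Martingales with values in uniformly convex spaces. *Israel J. Math.* 20 (1975).
9. R. C. James. Nonreflexive spaces of type 2. *Israel J. Math.* 30 (1978).
10. G. Pisier, Q. Xu. Random series in the real interpolation spaces between the spaces $v_p$. *Probab. Theory Related Fields* 76 (1987).
11. N. Alon, T. Lee, A. Shraibman, S. Vempala. The approximate rank of a matrix and its algorithmic applications. *STOC*, 2013.
12. J. A. Soloff, R. F. Barber, R. Willett. Stability via resampling: statistical problems beyond the real line. arXiv:2405.09511.
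13. O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514.
14. J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.* 12 (1960).
15. J. C. Duchi, P. L. Bartlett, M. J. Wainwright. Randomized smoothing for stochastic optimization. *SIAM J. Optim.* 22 (2012).
16. J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.
17. N. Tomczak-Jaegermann. Dualité des nombres d'entropie pour des opérateurs à valeurs dans un espace de Hilbert. *C. R. Acad. Sci. Paris* 305 (1987).
18. N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.
19. S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
20. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.
21. A. Blumer, A. Ehrenfeucht, D. Haussler, M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36 (1989).
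22. G. Pisier. *Martingales in Banach Spaces.* Cambridge University Press, 2016.
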